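# Randomized Lower Bounds for Finding Stationary Points: A Short Proof via Rotated Springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Sugiyama and Suzuki proved that randomized algorithms need $\Omega(\varepsilon^{-(\frac32+\frac1{2p})})$ value-and-gradient queries to find an $\varepsilon$-stationary point of a function whose first and $p$th derivatives are Lipschitz. We give a short, self-contained proof of this theorem with its full parameter dependence. The hard function is an explicit chain of springs and gates, with an independent random rotation on each link. Two linear identities locate its stationary points, and a one-step recursion shows that information advances one link per query. No polynomial approximation, spectral design or Krylov reduction is needed. The required dimension also drops, from $\mathcal O(\varepsilon^{-(4+\frac2p)})$ to $\widetilde{\mathcal O}(\varepsilon^{-(\frac72+\frac1{2p})})$. An appendix gives short proofs of the accompanying upper bounds.

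## 1 Introduction

A basic task in smooth nonconvex optimization is to find a point with $\|\nabla f(x)\|\le\varepsilon$ from values and gradients of $f$. Higher-order smoothness makes this task cheaper. Up to logarithms, $\varepsilon^{-7/4}$ queries suffice when the gradient and Hessian are Lipschitz, and $\varepsilon^{-5/3}$ suffice when the gradient and third derivative are Lipschitz [5, 8]. Improving on Carmon et al. [7], D. Zhou [4] showed that both exponents are optimal for deterministic algorithms.

Zhou, Sugiyama and Suzuki [1, Theorem 6.1] proved a lower bound for randomized algorithms. Its exponent is $\frac32+\frac1{2p}$, which is optimal for $p=2,3$. Their instance is a sequence of randomly rotated linear systems. They design a spectrum using Markov's polynomial inequality and Chebyshev alternation. They then extend the block-Krylov lifting theorem [9, 10] to delayed right-hand sides, and join the systems by a stopping-time simulation.

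The other proofs we know use similar tools. Zhang et al. [2] treat $p=2$ with a dual residual polynomial and a Gaussian Krylov representation. A later paper [3] reaches the exponent $\frac53$ for every $p\ge3$, in much larger dimension, using repeated spectra, Gaussian tensors and a divergence estimate. Even Shamir's short proof [12] of the lower bound for a single linear system [11] uses polynomial inapproximability and a Krylov representation. This suggests the following question.

**Question 1 (Simplicity).** *Can the randomized lower bound be proved by an induction along an explicit chain?*

### 1.1 Our Results

**Theorem 1.1 (Informal; see Theorem 3.1).** *Let $p\ge2$. Already in dimension $\widetilde{\mathcal O}(\varepsilon^{-(\frac72+\frac1{2p})})$, every randomized first-order algorithm needs $\Omega(\varepsilon^{-(\frac32+\frac1{2p})})$ queries on $C^{1,1}\cap C^{p,1}$ objectives.*

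The formal statement implies both lower bounds of [1], Theorems 6.1 and 6.5, including their dimension thresholds. It also answers the question in [1, Remark 6.4] of whether the threshold can be reduced. We do not recover the larger exponent of [3] for $p\ge4$.

| Work | Order | Query exponent | Dimension exponent | Information argument |
|---|---|---|---|---|
| [1] | $p\ge2$ | $\frac32+\frac1{2p}$ | $4+\frac2p$ | hard spectrum, Krylov lifting, stopping times |
| [2] | $p=2$ | $\frac74$ | not optimized | hard spectrum, Krylov representation |
| [3] | $p\ge3$ | $\frac53$ | $\frac{47}3$ | repeated spectra, Gaussian tensors |
| Here | $p\ge2$ | $\frac32+\frac1{2p}$ | $\frac72+\frac1{2p}+o(1)$ | one-step recursion |

*Table 1: Randomized first-order lower bounds, with exponents in powers of $1/\varepsilon$.*

**Rotating each link (results in Section 3).** The earlier proofs rotate an entire quadratic at once, so they must describe everything that adaptive queries reveal about it. We leave the order of the chain public and rotate each link separately. The hidden vectors then satisfy $u_j=U_ju_{j-1}$. An algorithm that has not probed $U_j$ near $u_{j-1}$ knows little about $u_j$, and this statement can be iterated.

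**Sources of the ideas.** Products of a gate with a bounded increasing function go back to Carmon et al. [6]. The ball-shaped gate, the sign argument for it, and the parameter scales come from [1]. Quadratic paths were inserted between nonconvex links in [13] for minimax problems and in [4] for the present problem. Vector-valued layers with separate rotations appear for quadratic saddle-point chains in [14, Appendix C.4]. Our censored run is a form of the random-rotation argument [16, 6], and such runs are used in [2, 15]. The induction resembles pointer chasing [17]. Our contribution is the instance (2) and its analysis in Lemmas 3.4 and 3.5.

**Upper bounds (results in Appendix A).** The other principal results of [1] are three upper bounds. We reprove them using the algorithmic ideas of [1] and a shorter analysis. The lower bound does not depend on this appendix.

## 2 Preliminaries

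Vector norms are Euclidean, and derivatives carry the multilinear operator norm. We write $P_V$ for the orthogonal projection onto $V$.

**Function classes.** The class $\mathcal F_p^{(d)}(\Delta,L_p)$ consists of the $C^p$ functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)-\inf f\le\Delta$ and $\operatorname{Lip}(\nabla^pf)\le L_p$. Its subclass $\mathcal F_{1,p}^{(d)}(\Delta,L_1,L_p)$ also requires $\operatorname{Lip}(\nabla f)\le L_1$.

**Oracle model.** A query at any $x\in\mathbb R^d$ returns $(f(x),\nabla f(x))$. Queries and the output are arbitrary Borel functions of a random seed and the earlier replies. The output need not have been queried. Let $T_\varepsilon(\mathcal F)$ be the least worst-case query budget of an algorithm that, for every $f\in\mathcal F$, outputs an $\varepsilon$-stationary point with probability at least $2/3$.

We use two standard facts about rotations.

**Fact 2.1 (Spherical caps [18, Lemma 2.2]).** *If $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|v\|\le1$, then $\Pr(|\langle v,w\rangle|>\lambda)\le2\exp(-m\lambda^2/2)$ for all $\lambda>0$.*

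**Lemma 2.2 (Adaptive products).** *Let $U$ be a Haar-random orthogonal matrix. Suppose a deterministic procedure adaptively requests a fixed number of products $Uv$ or $U^\top v$. Let $W$ be spanned by the inputs $v$ of the first kind and the answers $U^\top v$ of the second kind. Given the transcript, $U$ is uniform among the orthogonal matrices with the observed restriction to $W$.*

*Proof.* Use induction on the number of requests. Given the past, the law of $U$ is invariant under $U\mapsto UR$ for every orthogonal $R$ fixing $W$ pointwise. Suppose the next request is $Uv$. Those $R$ that also fix $v$ leave the answer unchanged, so invariance under them survives conditioning on the answer. They act transitively on the matrices consistent with the new transcript, so the new law is uniform. For a request $U^\top v$, apply the same argument to $U^\top$ and the subspace $UW$. ∎

## 3 Randomized First-Order Lower Bounds

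For an integer $p\ge2$ and parameters $\Delta,L_1,L_p,\varepsilon>0$, put
$$
\gamma:=\min\{L_1,(L_p\varepsilon^{p-1})^{1/p}\},\qquad \kappa:=L_1/\gamma,\qquad \Lambda:=\Delta\sqrt{L_1\gamma}\,\varepsilon^{-2}.
$$

**Theorem 3.1 (Randomized first-order lower bound).** *There are a constant $c_p>0$ and an absolute constant $C$ such that, if*
$$
\varepsilon\le c_p\min\Big\{(\Delta L_1)^{\frac12},\ \Delta^{\frac p{p+1}}L_p^{\frac1{p+1}}\Big\}\tag{1}
$$
*and $d\ge C\sqrt\kappa\,\Lambda^2\log\Lambda$, then*
$$
T_\varepsilon\big(\mathcal F_{1,p}^{(d)}(\Delta,L_1,L_p)\big)\ \ge\ c_p\,\Delta\sqrt{L_1\gamma}\,\varepsilon^{-2}.
$$
*The hard functions are $C^\infty$ and coercive.*

**Corollary 3.2 (Theorems 6.1 and 6.5 of [1]).**

1. *Under (1), the same bound holds for every $d\ge C_{p,\Delta,L_1,L_p}\,\varepsilon^{-(4+2/p)}$.*
2. *Let $R:=\Delta^{\frac p{p+1}}L_p^{\frac1{p+1}}/\varepsilon\ge c_p^{-2}$. Then $T_\varepsilon(\mathcal F_p^{(d)}(\Delta,L_p))$ is at least $c_pR^{7/4}$ if $p=2$ and $d\ge C_pR^5$. It is at least $c_pR^{5/3}$ if $p\ge3$ and $d\ge C_pR^{13/3+1/p}$.*

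*Proof.* For part 1, condition (1) bounds $\varepsilon$ above, so $\gamma\asymp\varepsilon^{1-1/p}$ with constants depending on $p,\Delta,L_1,L_p$. The threshold in Theorem 3.1 is therefore
$$
\mathcal O\big(\varepsilon^{-(\frac72+\frac1{2p})}\log(2+1/\varepsilon)\big)=\mathcal O\big(\varepsilon^{-(4+2/p)}\big).
$$

For part 2, let $a=\frac74$ if $p=2$ and $a=\frac53$ otherwise. Choose $L_1=(L_p\varepsilon^{p-1})^{1/p}R^{2(a-1-1/p)}$. Then $\Delta\gamma/\varepsilon^2=R^{1+1/p}$, condition (1) holds, and $\Lambda=R^a$. The threshold is $\mathcal O(R^{3a-1-1/p}\log R)$. Its exponent is $\frac{15}4<5$ for $p=2$, and $4-\frac1p<\frac{13}3+\frac1p$ for $p\ge3$. ∎

Section 3.1 defines the hard function. Section 3.2 proves its three properties and deduces Theorem 3.1.

### 3.1 The Spring Chain

Fix integers $N\ge1$, $t\ge2$ and $M\ge1$, and let $n:=Nt$. The variable $x=(x_1,\dots,x_n)$ has blocks $x_j\in\mathbb R^M$. Divide the indices into $N$ consecutive *phases* of length $t$. Call the first index of a phase its *head* and the last its *tail*. Put
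$$
y_j:=\begin{cases}x_j&\text{if $j$ is a head or a tail},\\ \sqrt t\,x_j&\text{otherwise.}\end{cases}
$$

Fix a nonincreasing $C^\infty$ function $\eta$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $h(a):=\int_{-\infty}^a\eta(r^2/64)\,dr$. Then
$$
0\le h\le12,\qquad 0\le h'\le1,\qquad h'=1\ \text{ on }[-4,4].
$$

Fix a unit vector $e\in\mathbb R^M$ and set $x_0:=u_0:=e$. For orthogonal matrices $U=(U_1,\dots,U_n)$, let $u_j:=U_ju_{j-1}$ and define
$$
\begin{aligned}
F_U(x):={}&\frac t2\sum_{j\text{ not a head}}\|y_j-U_jy_{j-1}\|^2+\frac12\sum_{j\text{ tail}}\|x_j\|^2\\
&+12N-\sum_{j\text{ head}}\eta\big(\|x_{j-1}-u_{j-1}\|^2\big)\,h\big(\langle u_j,x_j\rangle\big).
\end{aligned}\tag{2}
$$
Term $j$ of the first sum is the *spring at $j$*. Term $j$ of the last sum is the *gate at $j$*.

An open gate pushes a head in the direction $u_j$. The springs carry this force to the tail, which moves to its own hidden vector and opens the next gate. Together, the springs of a phase act like one spring of stiffness about $1$. The weight $\sqrt t$ lets the whole phase make this move while $x$ travels only a distance $\mathcal O(1)$. The price is curvature $\mathcal O(t^2)$ in the quadratic part, which does not affect higher derivatives.

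### 3.2 Key Properties and Proof of the Lower Bound

The isometry $x_j\mapsto U_j\cdots U_1x_j$ reduces (2) to the case $U_j=I$ and $u_j=e$. We assume this case in the proofs of Lemmas 3.3 and 3.4.

**Why the chain is smooth.** The gates involve only unweighted blocks, and no two gates share a block.

**Lemma 3.3 (Regularity).** *The function $F_U$ is $C^\infty$, nonnegative and coercive, and $F_U(0)\le12N$. For some $\ell\ge1$ depending only on $p$,*
$$
\operatorname{Lip}(\nabla F_U)\le\ell t^2,\qquad \operatorname{Lip}(\nabla^pF_U)\le\ell .
$$

*Proof.* The second line of (2) lies in $[0,12N]$. The first line is a positive definite quadratic form: if it vanishes, then the tails vanish, and the springs force all other blocks to vanish. This proves the first sentence. The form is at most $2t\sum_j\|y_j\|^2+\frac12\|x\|^2\le\frac12(4t^2+1)\|x\|^2$, so its Hessian has norm at most $4t^2+1$.

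On the support of $w\mapsto\eta(\|w-e\|^2)$, the first two derivatives of $\|w-e\|^2$ have norm at most $2$, and the others vanish. By the chain and product rules, the $q$th derivative of each gate is bounded by a constant $b_q$ independent of $M$.

Let $q\ge2$, let $v^1,\dots,v^q$ be unit vectors, and write $v^i_{[j]}$ for the part of $v^i$ in the blocks used by the gate at $j$. These parts are disjoint, so
$$
\sum_{j\text{ head}}\prod_{i=1}^q\|v^i_{[j]}\|\le\sum_{j\text{ head}}\|v^1_{[j]}\|\,\|v^2_{[j]}\|\le1 .
$$
Hence $b_q$ also bounds the $q$th derivative of the sum of all gates. Take $\ell:=5+b_2+b_{p+1}$. ∎

**Why a stationary point must reach the last hidden vector.** Two weighted sums of the gradient equations eliminate all interior blocks of a phase.

**Lemma 3.4 (Stationarity).** *If $\|\nabla F_U(x)\|\le\frac14$, then $\|x_j-u_j\|\le\frac12$ for every tail $j$.*

*Proof.* Use induction on the phases, and renumber the blocks of the current phase as $1,\dots,t$. We know that $\|x_0-e\|\le\frac12$, so $\eta(\|x_0-e\|^2)=1$.

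Let $g_i$ be the gradient of $F_U$ with respect to $y_i$. It equals $\nabla_{x_i}F_U$ for $i\in\{1,t\}$, and $t^{-1/2}\nabla_{x_i}F_U$ otherwise. By Cauchy–Schwarz,
$$
\sum_{i=1}^t\|g_i\|\le\sqrt{2+\tfrac{t-2}t}\ \|\nabla F_U(x)\|\le\tfrac12 .
$$

The incoming gate contributes $-\alpha e$ to $g_1$, where $\alpha:=h'(\langle e,x_1\rangle)\in[0,1]$. The outgoing gate contributes $\beta(x_t-e)$ to $g_t$, where $\beta\ge0$ because $\eta'\le0\le h$. In the last phase $\beta=0$. The tail term contributes $x_t$ to $g_t$. The spring at $i$ contributes $t(y_i-y_{i-1})$ to $g_i$ and its negative to $g_{i-1}$. Therefore
$$
\sum_{i=1}^tg_i=(1+\beta)(x_t-e)+(1-\alpha)e,\tag{3}
$$
$$
\sum_{i=1}^t\Big(1-\frac it\Big)g_i=x_1-x_t-\Big(1-\frac1t\Big)\alpha e.\tag{4}
$$

Both left sides have norm at most $\frac12$. From (3) we get $\|x_t-e\|\le\frac32$. Then (4) gives $\|x_1\|\le\frac52+1+\frac12=4$, so $\alpha=1$. Using (3) again gives $\|x_t-e\|\le\frac12$. ∎

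**Why each query advances only one link.** We track how much of $u_j$ lies in the subspace explored at block $j$ by time $j$. This quantity grows slowly along the springs and resets at every head.

**Lemma 3.5 (Hiding).** *Let $U_1,\dots,U_n$ be independent Haar matrices, and let $M\ge2n+128\,tn\log(48n^2)$. For any deterministic algorithm making at most $n-1$ queries to $F_U$, the output $x$ satisfies $\|x_n-u_n\|^2\ge\frac12$ with probability at least $\frac{11}{12}$.*

*Proof.* **Step 1: A censored run.** Pad the algorithm to exactly $n-1$ queries. Consider the run in which query $k$ is answered using (2) with the gates at all heads $j>k$ deleted. Let $x^1,\dots,x^{n-1}$ be its queries and $x^n$ its output. Define
$$
V_j:=\operatorname{span}\{x_j^k,\ U_{j+1}^\top x_{j+1}^k:\ k\le j\},\qquad a_j:=\|P_{V_j}u_j\|^2,
$$
omitting the vectors of the second kind when $j=n$. Note that $\dim V_j\le2n$. We claim that for each $j$, with probability at least $1-\frac1{12n}$,
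$$
a_j\le\frac1{2t}+\begin{cases}0&\text{if $j$ is a head},\\ a_{j-1}&\text{otherwise.}\end{cases}\tag{5}
$$

**Step 2: One link.** Fix $j$ and condition on all $U_i$ with $i\ne j$. The gates in the first $j-1$ replies involve only $u_0,\dots,u_{j-1}$, which are now fixed. So $U_j$ enters these replies only through the spring at $j$.

If $j$ is not a head, the value and gradient of this spring at $x^k$ can be computed from $U_jx^k_{j-1}$ and $U_j^\top x^k_j$. These products, for $k\le j-1$, form a transcript as in Lemma 2.2, with $W=V_{j-1}$. If $j$ is a head, there is no such spring, the transcript is empty, and $W=\{0\}$. In both cases the transcript determines $x^1,\dots,x^j$, and hence $V_j$.

Condition on the transcript as well, and write
$$
u_j=z+w,\qquad z:=U_jP_Wu_{j-1},\qquad w:=U_jP_{W^\perp}u_{j-1}.
$$
The vector $z$ is fixed. Its squared norm is $0$ at a head and $a_{j-1}\le1$ otherwise. By Lemma 2.2, $w$ is uniform on a sphere of radius at most $1$ in $(U_jW)^\perp$, a subspace of dimension at least $M-2n$.

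Choose an orthonormal basis of $V_j$, with first vector parallel to $P_{V_j}z$ if this projection is nonzero. Put $\lambda:=1/(8\sqrt{tn})\le1/(8t)$. By Fact 2.1, every basis vector $v$ satisfies $|\langle v,w\rangle|\le\lambda$, except with probability at most
$$
4n\exp\big(-(M-2n)\lambda^2/2\big)\le\frac1{12n}.
$$
When these bounds hold,
$$
a_j=\|P_{V_j}z+P_{V_j}w\|^2\le\|z\|^2+2\lambda+2n\lambda^2\le\|z\|^2+\frac1{2t}.
$$
This proves (5).

**Step 3: The two runs agree.** With probability at least $\frac{11}{12}$, inequality (5) holds for every $j$. Each phase has $t$ indices, so $a_j\le\frac12$ for every $j$. For $k\le j$ we have $x_j^k\in V_j$, and thus
$$
\|x_j^k-u_j\|^2\ge\operatorname{dist}(u_j,V_j)^2=1-a_j\ge\tfrac12.\tag{6}
$$
A gate at $j$ is deleted from reply $k$ only when $k\le j-1$. By (6) at index $j-1$, both $\eta$ and $\eta'$ then vanish at $\|x^k_{j-1}-u_{j-1}\|^2$. So the deleted gate has zero value and zero gradient at $x^k$.

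Every censored reply is therefore the true reply. By induction on $k$, the true run coincides with the censored run. Finally, take $k=j=n$ in (6). ∎

It remains to rescale the chain.

*Proof of Theorem 3.1.* With $\ell$ from Lemma 3.3, set
$$
c_p:=\frac1{1536\,\ell},\qquad \rho:=\frac{16\ell\varepsilon}\gamma,\qquad t:=\lfloor2\sqrt\kappa\rfloor,\qquad N:=\Big\lfloor\frac{\Delta\gamma}{768\,\ell\varepsilon^2}\Big\rfloor .
$$
Since $\kappa\ge1$, we have $t\ge\max\{2,\sqrt\kappa\}$. Condition (1) gives $\Delta\gamma/\varepsilon^2\ge1/c_p$, so $N\ge c_p\Delta\gamma/\varepsilon^2\ge1$. As $\Lambda=\sqrt\kappa\,\Delta\gamma/\varepsilon^2$, it follows that $c_p\Lambda\le n\le\Lambda$.

Let $M$ be the least integer allowed by Lemma 3.5. For a large absolute constant $C$, we have $nM\le C\sqrt\kappa\,\Lambda^2\log\Lambda\le d$. On $\mathbb R^{nM}\times\mathbb R^{d-nM}$, define
$$
f_U(x,x'):=4\varepsilon\rho\Big(F_U(x/\rho)+\tfrac12\|x'/\rho\|^2\Big).
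$$
By Lemma 3.3, this function is $C^\infty$, nonnegative and coercive, and
$$
\begin{gathered}
f_U(0)\le48\varepsilon\rho N\le\Delta,\qquad
\operatorname{Lip}(\nabla f_U)\le\frac{4\varepsilon\ell t^2}\rho=\frac{\gamma t^2}4\le L_1,\\
\operatorname{Lip}(\nabla^pf_U)\le\frac{4\varepsilon\ell}{\rho^p}\le\frac{\gamma^p}{\varepsilon^{p-1}}\le L_p .
\end{gathered}
$$
Thus $f_U\in\mathcal F^{(d)}_{1,p}(\Delta,L_1,L_p)$ for every $U$.

One query to $F_U$ simulates one query to $f_U$. If $(x,x')$ is $\varepsilon$-stationary for $f_U$, then $\|\nabla F_U(x/\rho)\|\le\frac14$, so Lemma 3.4 gives $\|x_n/\rho-u_n\|^2\le\frac14$.

Now take a randomized algorithm with budget $n-1$. For each fixed seed, Lemma 3.5 bounds its success probability over $U$ by $\frac1{12}$. By Fubini's theorem, there is a fixed $U$ for which its success probability over the seed is at most $\frac1{12}<\frac23$. Hence $T_\varepsilon\ge n\ge c_p\Lambda$. ∎

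## 4 Conclusions and Future Work

Rotating each link separately reduces the randomized lower bound of [1] to the identities (3)–(4) and the recursion (5). Two questions remain.

**The sharp exponent for $p\ge4$.** The exponent $\frac53$ in [3] uses a potential with a polynomial core, whereas Step 3 needs gates that vanish identically. We do not know whether rotated springs can shorten that proof.

**Smaller dimension.** Our chain of length $n$ needs dimension $\mathcal O(tn^2\log n)$. The deterministic bounds need only $\mathcal O(n)$ [1, Remark 6.4]. We do not know whether dimension $\mathcal O(n)$ also suffices against randomized algorithms.

## Appendix A: Short Proofs of the Upper Bounds

The algorithmic ideas here are those of [1], which builds on trapping [19, 20], lazy updates [21] and classical randomized quadrature. We shorten the analysis by using separate Taylor models on cells, so that no global interpolant is needed. Notation is independent of Section 3.

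Let $\nabla^pf$ be $\beta$-Hölder on $\mathbb R^d$ with constant $L>0$, where $p\ge1$ and $0<\beta\le1$. Put $\nu:=p+\beta$. Let $X$ be $\mathbb R^d$ or $[0,1]^d$, and let $x_0\in X$ satisfy $f(x_0)-\inf_Xf\le\Delta$. As in [1], queries are exact and may lie anywhere, and computation is free.

Call $z\in X$ an *$\varepsilon$-solution* if $\|\nabla f(z)+v\|\le\varepsilon$ for some $v$ in the normal cone of $X$ at $z$. Since projection is nonexpansive, this bounds the projected gradient by $\varepsilon$ for every step size.

**Theorem A.1 (Theorems 3.1, 4.1 and 5.2 of [1]).**

1. *Fix $d\ge2$ and $p,\beta,L,\Delta$, and let $\varepsilon<1$. Put $B=\varepsilon^{-\nu}$ on $\mathbb R^d$ and $B=\varepsilon^{-1}$ on the cube. An $\varepsilon$-solution can be found deterministically in $\mathcal O(1+\log\frac1\varepsilon)$ rounds, from either $\mathcal O(B^{(d-1)/\nu})$ values or $\widetilde{\mathcal O}(B^{(d-1)/\nu}+B^\chi)$ gradients, where $\chi=\frac1{\nu-1}$. A randomized algorithm with failure probability $\rho$ achieves $\chi=\frac2{2\nu-1}$ for every seed, with logarithmic dependence on $1/\rho$.*
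2. *For $p\ge2$ and any $d$, a deterministic algorithm finds an $\varepsilon$-solution with*
$$
\mathcal O_{p,\beta}\big(d^q+d^{\,q-1+\frac\beta{\nu-1}}L^{\frac1{\nu-1}}\Delta\,\varepsilon^{-\frac\nu{\nu-1}}\big)
$$
*queries, where $q=p$ for values and $q=p-1$ for gradients.*

**Local models.** Fix a set $\Sigma$ of $\binom{d+m}m$ points in the unit ball that is unisolvent for polynomials of degree $m$. Suppose $g(x+v)$ differs from such a polynomial by at most $K\|v\|^{m+\alpha}$ for $\|v\|\le1$, with $K$ and $\alpha>0$ known. Interpolation on $x+\sigma\Sigma$, for $\sigma\le1$, recovers each coefficient to within $\mathcal O_{d,m}(K\sigma^\alpha)$. This can be made as small as we wish.

Apply this to $f$ or to $\nabla f$. One batch of $\mathcal O_p(d^q)$ queries then gives $\nabla f(x),\dots,\nabla^pf(x)$ to any accuracy. By Taylor's theorem, for any chosen $r>0$ we obtain a polynomial $P_x$ with $P_x(x)=0$ and
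$$
\|\nabla P_x(y)-\nabla f(y)\|\le2Lr^{\nu-1}\qquad\text{for }\|y-x\|\le r.\tag{7}
$$

**Lemma A.2 (One step).** *Let $S\subseteq X$ be compact and convex, let $x\in S$, and let $P$ be a polynomial with $\|\nabla P-\nabla f\|\le\varepsilon/4$ on $S$. Let $z$ minimize $P(y)+\frac{3\varepsilon}4\|y-x\|$ over $S$. Then $f(z)\le f(x)-\frac\varepsilon2\|z-x\|$. Moreover, $z$ is an $\varepsilon$-solution unless it lies on $\partial_XS$, the boundary of $S$ relative to $X$.*

*Proof.* We have $P(z)-P(x)\le-\frac{3\varepsilon}4\|z-x\|$, and $f-P$ is $\frac\varepsilon4$-Lipschitz on $S$. This gives the decrease. If $z\notin\partial_XS$, then $z$ is a local minimizer over $X$. Hence $\|\nabla P(z)+v\|\le\frac{3\varepsilon}4$ for some normal vector $v$. ∎

*Proof of Theorem A.1, part 2.* Define $r$ by $Ld^\beta r^{\nu-1}=\varepsilon/8$. Estimate $\nabla^pf$ once every $d$ steps, most recently at a point $a$, at cost $\mathcal O_p(d^q)$. This gives a known bound on $\|\nabla^pf\|$ near the current point $x$. Interpolation of one degree less therefore gives the lower derivatives at $x$ to any accuracy, at cost $\mathcal O_p(d^{q-1})$.

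Let $P$ be the degree-$p$ Taylor model at $x$, with $\nabla^pf(a)$ in place of $\nabla^pf(x)$. Let $S:=\{y\in X:\|y-x\|\le r\}$. Steps have length at most $r$, so $S$ lies within distance $dr$ of $a$. Allowing $\varepsilon/8$ for interpolation, the gradient error on $S$ is at most $L(dr)^\beta r^{p-1}+\varepsilon/8=\varepsilon/4$.

Lemma A.2 now gives either an $\varepsilon$-solution or a step of length $r$ that lowers $f$ by at least $\varepsilon r/2$. There are at most $2\Delta/(\varepsilon r)$ such steps. The total cost is $\mathcal O_p(d^q+d^{q-1}\Delta/(\varepsilon r))$, as claimed. ∎

*Proof of Theorem A.1, part 1.* **The invariant.** We maintain a cube $S_k\subseteq X$ of side $r_k=(2/3)^kr_0$ and a point $x_k\in S_k$ such that
$$
\phi_k(y):=f(y)-f(x_k)+\tau_k\|y-x_k\|>0\qquad\text{on }\partial_XS_k .
$$
Here $\tau_k:=(2-\theta^k)\varepsilon/4$ and $\theta:=(2/3)^{(\nu-1)/2}$. The invariant holds initially with $S_0=X$ on the cube. On $\mathbb R^d$, it holds for the cube of side $16\Delta/\varepsilon$ centered at $x_0$.

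Let $E$ be the union of the $2d$ axis-parallel sections that trisect $S_k$. Put $\delta_k:=r_k(\tau_{k+1}-\tau_k)/13$. Below we estimate $f-f(x_k)$ on $E$ to within $\delta_k$. Adding $\delta_k$ and the distance term gives a known function $\widehat\phi$ with $\phi_k\le\widehat\phi\le\phi_k+2\delta_k$ on $E$.

Set $\widehat\phi(x_k):=0$, and let $x_{k+1}$ minimize $\widehat\phi$ over $E\cup\{x_k\}$. Then
$$
\phi_k(x_{k+1})\le\min\{0,\ \min\nolimits_E\phi_k+2\delta_k\}.
$$
Obtain $S_{k+1}$ by discarding, in each coordinate, the outer third farther from $x_{k+1}$. Each new facet lies in $E$, at distance at least $r_k/6$ from $x_{k+1}$. By the triangle inequality,
$$
\phi_{k+1}(y)\ge\phi_k(y)-\phi_k(x_{k+1})+(\tau_{k+1}-\tau_k)\|y-x_{k+1}\|.
$$
The right side is positive on $\partial_XS_k$. On the new facets it is at least $-2\delta_k+\frac{13}6\delta_k>0$. So the invariant persists.

After $\mathcal O(1+\log\frac1\varepsilon)$ rounds, $2L(\sqrt d\,r_k)^{\nu-1}\le\varepsilon/4$. Apply Lemma A.2 on $S_k$ with the model (7) at $x_k$. Since $\tau_k\le\varepsilon/2$, its output has $\phi_k(z)\le0$. Thus $z\notin\partial_XS_k$, and $z$ is an $\varepsilon$-solution.

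**Estimation from values.** Put $B_k:=Lr_k^\nu/\delta_k=\mathcal O(\theta^kB)$. Subdivide each section dyadically $J$ times, where $J\ge0$ is least with $2L(\sqrt d\,r_k2^{-J})^\nu\le\delta_k/2$. Then $2^J=\mathcal O(1+B_k^{1/\nu})$.

On a finest closed cell with center $c$, the model $P_c$ approximates $f-f(c)$ to within $\delta_k/2$ by (7). It therefore suffices to know each $f(c)-f(x_k)$ to within $\delta_k/2$. Where cells meet, use the least estimate, so that $\widehat\phi$ attains its minimum.

A value oracle gives these differences exactly. The round costs $\mathcal O(1+B_k^{(d-1)/\nu})$ queries, and the sum over $k$ is $\mathcal O(B^{(d-1)/\nu})$.

**Estimation from gradients.** Join $x_k$ to the center of each section, and join the center of each dyadic cell to the centers of its children. It suffices to integrate $\nabla f$ along every such edge to within $\xi:=\delta_k/(2J+2)$.

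Cut an edge of length $l$ into $m$ equal pieces, and integrate the gradient of a model (7) on each. The total error is at most $2Ll^\nu m^{1-\nu}$. For the randomized algorithm, also sample the residual integrand at one independent uniform point of each piece, and add it with weight $l/m$. The errors of the pieces are then independent, centered and $\mathcal O(L(l/m)^\nu)$. By Hoeffding's inequality, their sum is $\mathcal O(Ll^\nu m^{1/2-\nu}\sqrt{\log(2/\rho')})$ with probability at least $1-\rho'$, given the past.

The number of edges in the whole run is known in advance and is polynomial in $1/\varepsilon$. Take $\rho'$ to be $\rho$ divided by this number. In either case, an edge costs $\widetilde{\mathcal O}(1+(Ll^\nu/\xi)^\chi)$ queries.

Level $j$ has $\mathcal O(2^{j(d-1)})$ edges, each of length $\mathcal O(r_k2^{-j})$. One round therefore costs
$$
\widetilde{\mathcal O}\Big(\sum_{j=0}^J\big(2^{j(d-1)}+B^\chi2^{j(d-1-\nu\chi)}\big)\Big)=\widetilde{\mathcal O}\big(B^{(d-1)/\nu}+B^\chi\big),
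$$
because each term is largest at $j=0$ or $j=J$, and $2^J=\mathcal O(B^{1/\nu})$. For both oracles, all queries of a round are chosen in one batch. Summing over the rounds proves the claim. ∎
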